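\documentclass[12pt, a4paper]{article}

\usepackage{amsmath, amsfonts, amsthm}

\numberwithin{equation}{section}

\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Prob}[1]{\mathbf{P}\left\{#1\right\}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ht}{\tilde{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Efficiency Bounds for\\ $U$-Quantile-Statistics with Mean Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
    In 1956, Hodges and Lehmann showed that procedures based on the sample mean
    are at most $125/108$ times as efficient as those based on Wilcoxon's test.
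    We ask how much can be gained over the Hodges-Lehmann estimator by taking the
    sample $p$th quantile of the means of all $m$-point subsamples.
    For $p=1/2$ and symmetric, unimodal, square integrable densities, we prove that the
    asymptotic relative efficiency is at most $125/108$ for every degree $m\ge2$,
    and that no smaller constant works for all degrees.
    For fixed $p$ and $m\to\infty$, we show that its supremum over all square integrable
    densities is
    \[
        \frac{125}{108}\Bigl(1+\frac{3z^2-2}{7m}+o(m^{-1})\Bigr),
    \]
    where $z$ is the standard normal $p$th quantile. This second result needs no shape or moment
    assumption; for asymmetric densities or $p\ne1/2$ it refers to the two-sample shift problem.
\end{abstract}

\section{Introduction}

Let $\xi_1,\dots,\xi_n$ be i.i.d.\ random variables with a density $g$ such that
$\|g\|^2=\int g^2<\infty$. For $m\ge2$ and $0<p<1$, the $U$-quantile-statistic
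$\Ht_{pn}$ with mean kernel is the sample $p$th quantile of the values
\begin{equation}\label{eq:means}
    m^{-1}(\xi_{i_1}+\dots+\xi_{i_m}),\qquad 1\le i_1<\dots<i_m\le n.
\end{equation}
Each of these means has a continuous density $f$, whose $p$th quantile is denoted by $\Ht_p$. Put
\[
    \zeta=\Var\Prob{m^{-1}(\xi_1+\dots+\xi_m)\le\Ht_p\mid\xi_1}.
\]
By Corollary~2.2 of Mayer~\cite{mayer09}, if $\zeta$ and $f(\Ht_p)$ are positive, then
$n^{1/2}(\Ht_{pn}-\Ht_p)$ is asymptotically normal with variance
$\sigma_{m,p}^2=m^2\zeta/f^2(\Ht_p)$.

The choice $m=2$, $p=1/2$ gives the Hodges-Lehmann estimator~\cite{hodges63}. For symmetric $g$
its asymptotic variance is $\sigma_{HL}^2=1/(12\|g\|^4)$. In Section~4.1 of \cite{mayer09} the
variances for $m>2$ are expressed by multiple integrals. A higher degree requires more computation
and lowers the breakdown point $1-2^{-1/m}$, so one would like to know how much efficiency it can bring.
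This is measured by
\begin{equation}\label{eq:eff}
    e_{m,p}(g)=\frac{\sigma_{HL}^2}{\sigma_{m,p}^2}
    =\frac{f^2(\Ht_p)}{12\,m^2\zeta\,\|g\|^4}.
\end{equation}
We shall see that $\zeta$ is always positive, so the last expression also makes sense when $f(\Ht_p)=0$.
Our aim is to bound $e_{m,p}(g)$ from above, that is, to bound $\sigma^2_{m,p}$ from below, uniformly in $g$.

The closest earlier result is due to Hodges and Lehmann~\cite{hodges56}. They proved that
$\sigma_{HL}^2/\Var\xi_1\le125/108$, with equality for the parabolic density
\begin{equation}\label{eq:parabola}
    g_*(x)=\frac{\kappa}{4}\,(5-x^2)_+,\qquad \kappa=\|g_*\|^2=\frac{3}{5\sqrt5}.
\end{equation}
Hallin et al.~\cite{hallin13} survey and extend bounds of this type for rank procedures.
The medians of (\ref{eq:means}) with $m>2$ are known as generalized Hodges-Lehmann estimators,
see Serfling~\cite{serfling84}, Choudhury and Serfling~\cite{choudhury88} and
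Chaudhuri~\cite{chaudhuri92}. Minsker~\cite{minsker22} showed that, for a fixed distribution with
finite variance and $m$ growing suitably with $n$, they have the asymptotic variance of the
sample mean. Multivariate versions are studied by Minsker and Yao~\cite{minsker26}.
These results suggest the constant $125/108$ in the limit for each single density.
They give no bound at a fixed degree, and none that is uniform in $g$. To our knowledge,
such bounds have not been obtained before.

The results are stated in Section~\ref{se:results} and proved in Sections~\ref{se:proof1}
and~\ref{se:proof2}. Section~\ref{se:examples} contains examples, two of which show that
the restrictions on $m$ and $p$ are needed.

\section{Efficiency bounds}\label{se:results}

The first result holds for every degree. It requires no moments.

\begin{theorem}\label{th:unimodal}
    Let $g$ be a symmetric, unimodal and square integrable density. Then
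    \[
        e_{m,1/2}(g)\le\frac{125}{108}\qquad\text{for all } m\ge2.
    \]
\end{theorem}

The second result concerns arbitrary densities and quantile levels. Let $E_{m,p}$ be the supremum of
$e_{m,p}(g)$ over all square integrable densities $g$.

\begin{theorem}\label{th:general}
    Fix $0<p<1$ and put $z=\Phi^{-1}(p)$.
    \begin{enumerate}
        \item[(i)] For all $m\ge2$ we have $E_{m,p}\le(p(1-p))^{-3}$. Moreover,
            $e_{m,1/2}(g)\le4$ for all symmetric square integrable $g$.
        \item[(ii)] As $m\to\infty$,
            \begin{equation}\label{eq:expansion}
                E_{m,p}=\frac{125}{108}\Bigl(1+\frac{3z^2-2}{7m}+o(m^{-1})\Bigr).
            \end{equation}
        \item[(iii)] The same expansion holds for $e_{m,p}(g_m^*)$, where the density $g_m^*$ is proportional to
            \[
                \bigl(5-x^2+zm^{-1/2}(2x-x^3)\bigr)_+\Ind\{|x|\le3\}.
            \]
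    \end{enumerate}
\end{theorem}

For $p=1/2$ we have $g_m^*=g_*$, which is symmetric and unimodal. This gives the first
assertion of the following corollary. The others are read off from (\ref{eq:expansion}).

\begin{corollary}
    The constant in Theorem~\ref{th:unimodal} cannot be replaced by a smaller one that is independent of $m$.
    Put $p_0=\Phi(-\sqrt{2/3})\approx0.207$. If $p_0<p<1-p_0$, then $E_{m,p}<125/108$ for all
    sufficiently large $m$. If $p<p_0$ or $p>1-p_0$, then $E_{m,p}>125/108$ for all sufficiently large $m$.
\end{corollary}

\begin{remark}
    The ratio (\ref{eq:eff}) is an asymptotic relative efficiency also without symmetry and for $p\ne1/2$.
    Suppose that a second, independent sample of size $n$ has density $g(\cdot-\delta)$. The difference of the two
    $U$-quantile-statistics estimates $\delta$ with asymptotic variance $2\sigma_{m,p}^2$.
    The two-sample estimator of \cite{hodges63} has asymptotic variance $2\sigma_{HL}^2$.
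\end{remark}

\begin{remark}
    For $p=1/2$, the bound $125/108$ thus holds for all square integrable densities as soon as $m$ exceeds an
    absolute constant, which we have not computed. We do not know whether unimodality can be
    dropped from Theorem~\ref{th:unimodal} for the remaining degrees.
\end{remark}

\begin{remark}
    Both proofs use the following form of (\ref{eq:eff}). Let $S_j=\xi_1+\dots+\xi_j$ have density $g_j$,
    and put $\theta=m\Ht_p$ and
    \[
        \psi(x)=\Prob{S_{m-1}>\theta-x},\qquad \rho(x)=\psi'(x)=g_{m-1}(\theta-x).
    \]
    Then $\zeta=\Var\psi(\xi_1)$ and $f(\Ht_p)/m=g_m(\theta)=\E\rho(\xi_1)$. Since $12\kappa^2=108/125$,
    \begin{equation}\label{eq:form}
        e_{m,p}(g)=\frac{g_m(\theta)^2}{12\,\zeta\,\|g\|^4}
        =\frac{125}{108}\cdot\frac{\kappa^2\,(\E\rho(\xi_1))^2}{\|g\|^4\Var\psi(\xi_1)}.
    \end{equation}
    This quantity is invariant under changes of location and scale.
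    We write $\varphi$ for the characteristic function of $\xi_1$. For $j\ge2$, the power $\varphi^j$ is integrable
    and $g_j$ is given by Fourier inversion.
\end{remark}

\section{Proof of Theorem \ref{th:unimodal}}\label{se:proof1}

For $m=2$ the efficiency equals 1, so let $m\ge3$ and let $g$ be symmetric about 0.
Symmetric unimodal densities are mixtures of symmetric uniform densities, and
their class is closed under convolution, see \cite{dharmadhikari88}. Hence $\theta=0$, and
$\rho$ is continuous, even and nonincreasing on $[0,\infty)$. Put
\[
    a_j=g_j(0)=\frac1{2\pi}\int\varphi(t)^j\,dt,\qquad U(x)=\Prob{|\xi_1|\le x},\qquad u_0=0.82.
\]
Note that $a_2=\|g\|^2$ and that $U$ is concave on $[0,\infty)$.

The ratio $a_m/a_{m-1}=\E\rho(\xi_1)/\rho(0)$ measures how close $\psi$ is to a linear function.
If it is at least $u_0$, we compare $g$ with the parabolic density. Otherwise $a_m/a_2$ is
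geometrically small, and a lower bound for $\zeta$ suffices.

\begin{lemma}\label{le:flat}
    If $a_m\ge u_0a_{m-1}$, then $\zeta^{1/2}a_2\ge\kappa a_m$.
\end{lemma}

\begin{proof}
    For $0\le u\le1$, define $t=t(u)\in[0,1]$ by $u=(3t-t^3)/2$, and put
    \[
        \omega(u)=\tfrac54(1-t^2),\qquad
        \Omega(u)=\int_0^u\omega=\tfrac18(15t-10t^3+3t^5).
    \]
    Then $\int_0^1t(u)^2du=1/5$ and $\int_u^1t(s)\,ds=\frac{6}{25}\omega(u)^2$.
    Since $U(|\xi_1|)$ is uniformly distributed, the Cauchy-Schwarz inequality and Fubini's theorem give
    \[
        (\zeta/5)^{1/2}\ge\E\Bigl[t(U(|\xi_1|))\int_0^{|\xi_1|}\rho\Bigr]
        =\frac6{25}\int_0^\infty\rho(x)\,\omega(U(x))^2\,dx.
    \]
    Multiply by $a_2=2\int_0^\infty g^2$ and apply the Cauchy-Schwarz inequality again. As $dU=2g\,dx$, we obtain
    \[
        \zeta^{1/2}a_2\ge\kappa\,a_{m-1}\Bigl(\int_0^1r\omega\Bigr)^2,\qquad
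        r(u)=\Bigl(\frac{\rho(U^{-1}(u))}{\rho(0)}\Bigr)^{1/2}.
    \]
    The function $r$ is nonincreasing with values in $[0,1]$, and its norm in $L^2(0,1)$ satisfies
    $\|r\|^2=a_m/a_{m-1}\ge u_0$. It remains to show that $\int r\omega\ge\|r\|$.

    We first check that
    \begin{equation}\label{eq:Omega}
        \Omega(u)\ge u^{1/2}\ \text{ on }[u_0,1],\qquad
        \Omega(u)\ge u\,u_0^{-1/2}\ \text{ on }[0,u_0].
    \end{equation}
    The derivative of $\Omega\omega$ with respect to $t$ is a positive multiple of
    $15-75t^2+65t^4-21t^6$. This polynomial decreases in $t^2$ and is negative at $t=0.63$.
    Hence $\Omega(u)^2-u$ is concave in $u$ where $t\ge0.63$. It vanishes at $u=1$, and at $t=0.63$
    we have $u<0.82<0.8206<\Omega(u)^2$. This proves the first part of (\ref{eq:Omega}).
    The second part follows because $\Omega$ is concave.

    Now put $s=r(u_0)$, $r_1=(r-s)_+$ and $r_2=\min(r,s)$. Then $r_1$ is a mixture of indicators of
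    intervals $[0,u]$ with $u\le u_0$, and $r_2$ is a mixture of such indicators with $u\ge u_0$.
    By (\ref{eq:Omega}) and Minkowski's inequality,
    \[
        \int r_1\omega\ge u_0^{-1/2}\int r_1,\qquad \int r_2\,\omega\ge\|r_2\|.
    \]
    Furthermore, $r^2-r_2^2\le(1+s)r_1$ and $\|r\|+\|r_2\|\ge(1+s)u_0^{1/2}$. Therefore
    $\|r\|-\|r_2\|\le u_0^{-1/2}\int r_1$, and $\int r\omega\ge\|r\|$ follows.
\end{proof}

The next lemma uses the shadow theorem of Katona~\cite{katona64}: if any two members of a family
of $j$-element sets have at least $l$ common elements, $1\le l\le j$, then the number of $(j-l)$-element
sets contained in some member is at least the number of members.

\begin{lemma}\label{le:zeta1}
    With $\lambda=\sqrt2$, we have $\zeta\ge\dfrac{2\lambda+1}{4(m+\lambda)^2}$.
\end{lemma}

\begin{proof}
    Put $\eps_i=\sgn\xi_i$ and $U_i=U(|\xi_i|)$. We claim that
    \begin{equation}\label{eq:claim}
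        \E\Bigl[\sgn(S_m)\sum_{i=1}^m\eps_iU_i^\lambda\Bigr]\ge\E\max_{i\le m}U_i^\lambda=\frac m{m+\lambda}.
    \end{equation}
    Since $\E[\sgn S_m\mid\xi_1]=2\psi(\xi_1)-1$, the left side is at most
    $2m(\zeta/(2\lambda+1))^{1/2}$. So the claim implies the lemma.

    Condition on the index and the value of the observation with largest modulus. By symmetry we may take it to be
    $\xi_m=-b$ with $b>0$. The other $k=m-1$ observations are then i.i.d.\ with a symmetric
    unimodal density on $[-b,b]$, and the variables $V_i=U_i/U(b)$ are uniform on $[0,1]$.
    For the rest of the proof, probabilities and expectations are conditional. The left side of (\ref{eq:claim}) becomes
    \[
        U(b)^\lambda\Bigl(1+2\,\E\Bigl[\Bigl(\sum_{i\le k}\eps_iV_i^\lambda-1\Bigr)\Ind\{S_k>b\}\Bigr]\Bigr).
    \]
    Thus it is enough to prove
    \begin{equation}\label{eq:two}
        \E\Bigl[\Ind\{S_k>b\}\sum_{i\le k}\eps_iV_i^\lambda\Bigr]
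        \ge\frac12\,\E\Bigl[\Ind\{S_k>b\}\sum_{i\le k}\eps_i\Bigr]\ge\Prob{S_k>b}.
    \end{equation}

    For $0\le x\le b$ put
    \[
        Q_-(x)=\Prob{b-x<S_{k-1}<b},\qquad Q_+(x)=\Prob{b<S_{k-1}<b+x}.
    \]
    Given $|\xi_k|=x$, the expectation of $\eps_k\Ind\{S_k>b\}$ is $(Q_-(x)+Q_+(x))/2$.
    Since $S_{k-1}$ is symmetric and unimodal, $Q_-$ is convex and $Q_-\ge Q_+$.
    As $U$ is concave and $Q_-(0)=U(0)=0$, the ratio $Q_-/U$ is nondecreasing, and so is $Q_+$.
    Chebyshev's association inequality, once with the weight $2V_k$ and once without a weight, gives
    \begin{align*}
        \E[Q_-(|\xi_k|)V_k^\lambda]&\ge\frac2{\lambda+2}\,\E Q_-(|\xi_k|),\\
        \E[Q_+(|\xi_k|)V_k^\lambda]&\ge\frac1{\lambda+1}\,\E Q_+(|\xi_k|).
    \end{align*}
    The two constants are $2-\sqrt2$ and $\sqrt2-1$. Their sum is 1 and the first is the larger.
    Together with $Q_-\ge Q_+$, this yields the first inequality in (\ref{eq:two}).

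    For the second, fix also $|\xi_1|,\dots,|\xi_k|$. Identify a choice of signs with the set of its negative
    positions, and let $\mathcal F$ be the family of choices with $S_k>b$. It is closed under taking subsets.
    If $J,J'\in\mathcal F$, adding the two sums shows that $\sum_{i\notin J\cup J'}|\xi_i|>b$.
    Hence $|J\cup J'|\le k-2$, and two members of size $j$ have at least $2j-k+2$ common elements.
    Let $n_j$ be the number of members of size $j$. Then $n_j=0$ for $j>k-2$, and Katona's theorem gives
    $n_{k-2-j}\ge n_j$ for $(k-2)/2<j\le k-2$. Consequently $\sum_jn_j(k-2j-2)\ge0$.
    Since $\sum_i\eps_i=k-2j$ for a member of size $j$, this is the required inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:unimodal}]
    If $a_m\ge u_0a_{m-1}$, apply Lemma~\ref{le:flat} and (\ref{eq:form}). Otherwise put $j=m-2$. The inequality
    \[
        y^j\le1+j(y^j-y^{j-1})
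    \]
    holds for $y\ge0$ by the inequality between arithmetic and geometric means. It also holds for
    $-1/3\le y<0$. This is clear for $j\le2$, and for $j\ge3$ it follows from $j3^{1-j}+(j-1)3^{-j}<1$.
    As $g$ is a mixture of uniform densities, $\varphi\ge\min_x(\sin x)/x>-1/4$, so we may take $y=\varphi(t)/u_0$.
    Multiplying by $u_0^j\varphi(t)^2$ and integrating, we get
    \[
        a_m\le u_0^{m-2}a_2+j(a_m-u_0a_{m-1})\le u_0^{m-2}a_2.
    \]
    Lemma~\ref{le:zeta1} now gives
    \[
        e_{m,1/2}(g)\le\frac{(m+\sqrt2)^2}{3(2\sqrt2+1)}\,0.82^{\,2m-4}.
    \]
    The right side is less than $1.141$ for $m=3$ and less than $1.154$ for $m=4$. It decreases
    for $m\ge4$, because $0.82\,(5+\sqrt2)<4+\sqrt2$. Since $125/108>1.157$, the theorem is proved.
\end{proof}

\section{Proof of Theorem \ref{th:general}}\label{se:proof2}

A nearly extremal density depends on $m$, and it might have heavy tails or be close to a lattice distribution.
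So a local limit theorem cannot be assumed. We show instead that high efficiency forces one.

\subsection{Bounds for every degree}

Beckner's inequality~\cite{beckner75} states that, for real $j\ge2$ and $j'=j/(j-1)$,
\[
    \frac1{2\pi}\int|\varphi|^j\le\Bigl(\frac{(j')^{j-1}}{j}\Bigr)^{1/2}\Bigl(\int g^{j'}\Bigr)^{j-1}.
\]
By Jensen's inequality the last factor is at most $\|g\|^2$. This gives the known bound (compare \cite{bobkov15})
\begin{equation}\label{eq:beckner}
    \frac1{2\pi}\int|\varphi|^j\le(3/j)^{1/2}\|g\|^2.
\end{equation}
In particular $g_m(\theta)^2\le3\|g\|^4/m$. By (\ref{eq:form}), part (i) of the theorem follows from the next lemma.
As in Gotsman and Linial~\cite{gotsman94}, the linear part of a threshold function is estimated by Khinchin's inequality.
We use Szarek's form~\cite{szarek76}, namely $\E|\sum\eps_id_i|\ge(\sum d_i^2/2)^{1/2}$ for independent
symmetric signs $\eps_i$ and real $d_i$.

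\begin{lemma}\label{le:zeta2}
    With $q=p(1-p)$, we have $\zeta\ge q^3/(4m)$. If $g$ is symmetric and $p=1/2$, then $\zeta\ge1/(16m)$.
\end{lemma}

\begin{proof}
    Take an independent copy $(\xi_i')$ of $(\xi_i)$ and write $\xi_i=\mu_i+\eps_id_i$, $\xi_i'=\mu_i-\eps_id_i$
    with $d_i>0$. The $\eps_i$ are independent symmetric signs, independent of all $(\mu_i,d_i)$.
    Put $R=\sum_{i\le m}\eps_id_i$, $t=\theta-\sum_{i\le m}\mu_i$ and $I=\Ind\{S_m>\theta\}=\Ind\{R>t\}$.
    The event $D=\{|R|>|t|\}$ says that $\theta$ lies between $S_m$ and its copy, so it has probability $2q$.

    For $T>0$ put $\gamma_i=\min(d_i/T,1)$ and $W=\sum_{i\le m}\gamma_i^2$. The mean $\E W$ can be given
    any value in $(0,m)$ by the choice of $T$. Let the subscript $\eps$ denote averaging over the signs only.
    We have $\E_\eps[I\eps_i]\ge0$ and $\gamma_i\ge d_i/\max(T,d_1,\dots,d_m)$. Moreover,
    \[
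        \E_\eps[IR]\ge\tfrac12\E_\eps[|R|\Ind_D]\ge\tfrac12\mathbf P_\eps(D)\,\E_\eps|R|.
    \]
    Use $\E_\eps|R|\ge\max d_i$ if $\max d_i\ge T$, and Szarek's inequality otherwise. This gives
    \begin{equation}\label{eq:khinchin}
        \sum_{i\le m}\E_\eps[I\eps_i]\,\gamma_i\ge\tfrac12\mathbf P_\eps(D)\min\bigl(1,(W/2)^{1/2}\bigr).
    \end{equation}
    The expectation of the left side equals
    \[
        \frac m2\,\E\bigl[(\psi(\xi_1)-\psi(\xi_1'))\eps_1\gamma_1\bigr]\le(m\zeta\,\E W/2)^{1/2}.
    \]
    If $m>2/q$, choose $\E W=2/q\ge8$. Since $\Var W\le\E W$, Chebyshev's inequality gives $\Prob{W<2}\le q$.
    So the right side of (\ref{eq:khinchin}) has expectation at least $q/2$, and $\zeta\ge q^3/(4m)$.
    If $2\le m\le2/q$, let $T\to0$. Then $W\to m$, and we get $\zeta\ge2q^2/m^2\ge q^3/m$.

    Now let $g$ be symmetric about 0 and $p=1/2$. For $m=2$ we have $\zeta=1/12$. For $m\ge3$,
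    use (\ref{eq:khinchin}) with $d_i=|\xi_i|$, $\eps_i=\sgn\xi_i$, $t=0$ and $\E W=2$.
    The expectation of the left side is at most $(2m\zeta)^{1/2}$. We have
    $1-\exp(-W)\le W/(1+W/2)\le(W/2)^{1/2}$, and by convexity
    $\E\exp(-W)\le\exp(-2+2\exp(-1))<0.29$. Hence $2m\zeta\ge0.355^2>1/8$.
\end{proof}

\subsection{Smoothness of $\rho$}

From now on $g$ may depend on $m$, and $m$ is large. The letters $c$ and $C$ denote positive constants that
do not depend on $m$ and may change from line to line.

The next lemma excludes near-lattice behavior. Its proof combines the level sets of
Hal\'asz~\cite{halasz77} with the reduction modulo an extreme point used by Ruzsa~\cite{ruzsa91}.
We write $|A|$ for Lebesgue measure. Nonempty compact sets satisfy $|A+B|\ge|A|+|B|$ on the line.
On a circle of length $L$ they satisfy $|A+B|\ge\min(L,|A|+|B|)$, by Raikov's theorem~\cite{raikov39}.

\begin{lemma}\label{le:decay}
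    If $\|g\|\le C$ and $\int|\varphi|^m\ge cm^{-1/2}$, then
    \begin{equation}\label{eq:decay}
        |\varphi(t)|^{m-3}\le C\exp\bigl(-cm\min(t^2,1)\bigr),\qquad t\in\R.
    \end{equation}
\end{lemma}

\begin{proof}
    For $0<s\le1$ put $A_s=\{t:|\varphi(t)|\ge\cos s\}$. These sets are compact, symmetric and contain 0,
    and $|A_1|\le C$ by Plancherel's theorem. The number $\arccos|\varphi(t-t')|$ is the angle between the
    complex lines spanned by $\exp(it\xi_1)$ and $\exp(it'\xi_1)$ in $L^2(\mathbf P)$.
    The triangle inequality for this angle gives $A_s+A_{s'}\subset A_{s+s'}$ whenever $s+s'\le1$.

    Put $s_0=Km^{-1/2}$. Since $\cos s\le\exp(-s^2/2)$, it follows from (\ref{eq:beckner}) that
    \[
        \int_{\R\setminus A_{s_0}}|\varphi|^m\le\exp(-K^2/4)\int|\varphi|^{m/2}\le C\exp(-K^2/4)\,m^{-1/2}.
    \]
    Fix $K$ so large that this is at most half of $\int|\varphi|^m$. Then $|A_{s_0}|\ge cs_0$, and hence
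    \begin{equation}\label{eq:measure}
        |A_s|\ge\lfloor s/s_0\rfloor\,|A_{s_0}|\ge cs,\qquad s_0\le s\le1.
    \end{equation}

    Let $s_0\le s\le1/2$, $L=\max A_s$ and $j=\lfloor1/(2s)\rfloor$. As $A_s\subset[-L,L]$, its image in
    $\R/L\mathbb Z$ has measure at least $|A_s|/2$. By Raikov's theorem, the image of $A_{js}$ has measure at least
    $\min(L,j|A_s|/2)$. The set $A_1$ contains $A_{js}+\{0,L,\dots,jL\}$, so it contains at least $j$ points of
    every residue class in this image. Therefore
    \[
        \min\bigl(jL,\ j^2|A_s|/2\bigr)\le|A_1|\le C.
    \]
    By (\ref{eq:measure}), $j^2|A_s|\ge c/s$. So there are constants $s_1>0$ and $C_1$ such that $L\le C_1s$
    whenever $s_0\le s\le s_1$.

    For $|t|\ge2C_1s_0$ take $s=\min(|t|/(2C_1),s_1)$. Then $t\notin A_s$, so $|\varphi(t)|\le\exp(-s^2/2)$
    and (\ref{eq:decay}) follows. For smaller $|t|$, the product $mt^2$ is bounded and (\ref{eq:decay}) is trivial.
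\end{proof}

Suppose that $\|g\|\le C$ and that (\ref{eq:decay}) holds. Put
\[
    \rho_0(x)=\frac1{2\pi}\int_{-1}^1\exp(it(x-\theta))\,\varphi(t)^{m-1}dt.
\]
Then, uniformly in $x$,
\begin{equation}\label{eq:smooth}
    |\rho-\rho_0|\le C\exp(-cm),\qquad |\rho_0^{(j)}|\le Cm^{-(j+1)/2},\quad j=0,1,2,3.
\end{equation}
If in addition
\begin{equation}\label{eq:positive}
    \rho(0)\ge cm^{-1/2},
\end{equation}
we define
\[
    v=\frac{\rho}{\rho(0)},\qquad \Psi(x)=\int_0^xv,\qquad
    \alpha=\frac{\rho_0'(0)}{\rho(0)},\qquad \beta=\frac{\rho_0''(0)}{\rho(0)}.
\]
By (\ref{eq:smooth}) we have $0\le v\le C$, $\alpha=O(m^{-1/2})$, $\beta=O(m^{-1})$ and
\begin{equation}\label{eq:taylor}
    \bigl|v(x)-1-\alpha x-\tfrac12\beta x^2\bigr|\le Cm^{-3/2}(1+|x|^3).
\end{equation}
In particular $v\ge1/2$ for $|x|\le cm^{1/2}$, so that
\begin{equation}\label{eq:Psi}
    \Psi(x)^2\ge c\min(x^2,m).
\end{equation}

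\begin{lemma}\label{le:local}
    Assume $\|g\|\le C$ and (\ref{eq:decay}). Suppose that, for some constants $b_m$, both $m^{-1/2}(S_m-b_m)$ and
    $m^{-1/2}(S_{m-1}-b_m)$ converge in distribution to the standard normal law.
    Then (\ref{eq:positive}) holds, $m^{1/2}\alpha\to z$ and $m\beta\to z^2-1$.
\end{lemma}

\begin{proof}
    We have $m^{-1/2}(\theta-b_m)\to z$. Substitute $t=sm^{-1/2}$ in the integral for $\rho_0^{(j)}(0)$.
    By (\ref{eq:decay}) and dominated convergence,
    \[
        m^{(j+1)/2}\rho_0^{(j)}(0)\to\frac1{2\pi}\int(is)^j\exp(-isz-s^2/2)\,ds.
    \]
    For $j=0,1,2$ the limits are $\Phi'(z)$, $z\Phi'(z)$ and $(z^2-1)\Phi'(z)$.
\end{proof}

\subsection{The expansion}

We complete a square as in the classical proof of the bound of Hodges and Lehmann~\cite{hodges56},
with the parabola replaced by
\[
    k=\frac\kappa4\,(3+2v-\Psi^2).
\]
Let $k_+$ and $k_-$ be its positive and negative parts, and put
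\[
    N=\frac{\|g\|^2}{\kappa},\quad \nu=\E v(\xi_1),\quad \tau=\E\Psi(\xi_1)^2,\quad
    \Delta=\int(g-k_+)^2+2\int gk_-.
\]
Then $\Delta\ge0$, and (\ref{eq:form}) reads
\begin{equation}\label{eq:ratio}
    \frac{125}{108\,e_{m,p}(g)}=\frac{N^2\bigl(\tau-(\E\Psi(\xi_1))^2\bigr)}{\nu^2}.
\end{equation}

\begin{lemma}\label{le:square}
    Assume $\|g\|\le C$, (\ref{eq:decay}) and (\ref{eq:positive}). Then $k(x)\le-c\min(x^2,m)$ for $|x|\ge3$, and
    \begin{equation}\label{eq:identity}
        \tau+2N-2\nu=1-\frac{\alpha^2+2\beta}7+\frac{2\Delta}\kappa+O(m^{-3/2}).
    \end{equation}
\end{lemma}

\begin{proof}
    By (\ref{eq:taylor}), uniformly on every fixed bounded interval,
    \begin{equation}\label{eq:k}
        \frac{4k(x)}\kappa=5-x^2+\alpha(2x-x^3)+\beta x^2-\Bigl(\frac{\alpha^2}4+\frac\beta3\Bigr)x^4+O(m^{-3/2}).
    \end{equation}
    The first assertion follows from (\ref{eq:Psi}) and $v\le C$ when $|x|$ exceeds a large constant,
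    and from (\ref{eq:k}) for the remaining $|x|\ge3$.

    Expanding the square in $\Delta$ gives $\|g\|^2=2\int gk-\int k_+^2+\Delta$, that is,
    \[
        \tau+2N-2\nu=3-\frac2\kappa\int k_+^2+\frac{2\Delta}\kappa.
    \]
    The functions $k_+^2$ and $k^2\Ind\{x^2\le5\}$ differ only within distance $O(m^{-1/2})$ of $\pm\sqrt5$,
    where both are $O(m^{-1})$. The second and fourth moments of $g_*$ are 1 and $15/7$, and
    $(\kappa/8)\int_{-\sqrt5}^{\sqrt5}(2x-x^3)^2dx=19/28$. So, up to $O(m^{-3/2})$,
    \[
        \frac2\kappa\int k_+^2=2+\frac{19}{28}\alpha^2+\beta-\frac{15}7\Bigl(\frac{\alpha^2}4+\frac\beta3\Bigr)
        =2+\frac{\alpha^2+2\beta}7.\qedhere
    \]
\end{proof}

Suppose now that the conclusion of Lemma~\ref{le:local} holds, that $N$, $\nu$ and $\tau$ are all $1+O(m^{-1})$,
and that $\E\Psi(\xi_1)=o(m^{-1/2})$. Then the right side of (\ref{eq:ratio}) is $\tau+2N-2\nu+o(m^{-1})$,
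and (\ref{eq:identity}) gives
\begin{equation}\label{eq:final}
    \frac{125}{108\,e_{m,p}(g)}=1-\frac{3z^2-2}{7m}+\frac{2\Delta}\kappa+o(m^{-1}).
\end{equation}
We verify these conditions first for $g_m^*$ and then for nearly extremal densities.

\begin{proof}[Proof of Theorem \ref{th:general}(iii)]
    Let $g=g_m^*$. These densities are supported in $[-3,3]$ and converge uniformly to $g_*$.
    As $g\ge c$ on $[-1,1]$, we have $|\varphi(t)|\le1-2c(1-|\sin t|/|t|)$, which implies (\ref{eq:decay}).
    By the central limit theorem for bounded arrays, Lemma~\ref{le:local} applies.

    If the positive part in the definition of $g_m^*$ is replaced by restriction to $[-\sqrt5,\sqrt5]$,
    integrals against bounded functions change by $O(m^{-1})$. Since $2x-x^3$ is odd, the normalizing
    constant is $\kappa/4+O(m^{-1})$, and
    \[
        N=1+O(m^{-1}),\quad \E\xi_1^2=1+O(m^{-1}),\quad \E\xi_1=-\tfrac12zm^{-1/2}+O(m^{-1}).
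    \]
    From (\ref{eq:taylor}) we get $\nu=1+O(m^{-1})$ and
    \[
        \E\Psi(\xi_1)=\E\xi_1+\alpha/2+O(m^{-1})=o(m^{-1/2}).
    \]
    On $[-3,3]$, by (\ref{eq:k}), $g$ is the positive part of a function that differs from $k$ by $o(m^{-1/2})$ uniformly.
    Outside this interval $g=k_+=0$. Hence $\Delta=o(m^{-1})$, and (\ref{eq:identity}) shows that $\tau=1+O(m^{-1})$.
    The assertion now follows from (\ref{eq:final}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:general}(ii)]
    By part (iii), only the upper bound remains. By part (i), $E_{m,p}$ is finite, so we can choose $g$ with
    \begin{equation}\label{eq:near}
        e_{m,p}(g)\ge E_{m,p}-m^{-2}\ge\frac{125}{108}-\frac Cm.
    \end{equation}
    Rescale it so that $N=1$, and put $a=g_m(\theta)=\E\rho(\xi_1)$. From (\ref{eq:form}), (\ref{eq:near})
    and Lemma~\ref{le:zeta2} we get $c/m\le\zeta\le Ca^2$. Since $2\pi a\le\int|\varphi|^m$,
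    Lemma~\ref{le:decay} applies, and (\ref{eq:smooth}) holds.

    Next we choose the origin. As $0\le\rho\le Cm^{-1/2}\le Ca$, we have $\Prob{\rho(\xi_1)\ge a/2}\ge c$.
    By Chebyshev's inequality there is therefore a point $x_0$ with
    \[
        \rho(x_0)\ge a/2,\qquad |\psi(x_0)-\E\psi(\xi_1)|\le Ca.
    \]
    By (\ref{eq:smooth}), $\psi'=\rho\ge a/4$ within distance $cm^{1/2}$ of $x_0$. Hence $\psi$ takes the value
    $\E\psi(\xi_1)$ at a point where $\rho\ge a/4$. Translate $g$ so that this point is 0.
    Then (\ref{eq:positive}) holds, $\E\Psi(\xi_1)=0$ and $\tau=\zeta/\rho(0)^2\le C$.

    For all $x$ we have
    \[
        |v(x)-1-\alpha\Psi(x)|\le Cm^{-1}\bigl(1+\Psi(x)^2\bigr).
    \]
    For $x^2\le m$ this follows from (\ref{eq:taylor}) and (\ref{eq:Psi}). For $x^2>m$ it follows from
    $v\le C$, $\alpha=O(m^{-1/2})$ and $\Psi(x)^2\ge cm$. Taking expectations gives $\nu=1+O(m^{-1})$.
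    By (\ref{eq:ratio}) and (\ref{eq:near}), $\tau\le1+C/m$. Since $\Delta\ge0$, the identity (\ref{eq:identity}) now shows that
    \[
        \tau=1+O(m^{-1}),\qquad \Delta=O(m^{-1}).
    \]

    Together with Lemma~\ref{le:square} and (\ref{eq:k}), the bound on $\Delta$ yields
    \[
        \|g-g_*\|\to0,\qquad \E\bigl[\min(\xi_1^2,m)\Ind\{|\xi_1|>3\}\bigr]\to0.
    \]
    Thus $m\Prob{\xi_1^2>m}\to0$, and the truncated variables $\xi_i\Ind\{\xi_i^2\le m\}$ have variance
    tending to 1 and satisfy Lindeberg's condition. Also $m^{-1/2}\xi_m\to0$ in probability.
    So Lemma~\ref{le:local} applies and (\ref{eq:final}) holds. As $\Delta\ge0$, this is the required upper bound.
\end{proof}

\section{Examples}\label{se:examples}

\subsection{Normal and parabolic densities}

For the standard normal density and $p=1/2$, we have $\zeta=\arcsin(1/m)/(2\pi)$ and $g_m(0)^2=1/(2\pi m)$.
This gives the known values
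\[
    e_{m,1/2}(g)=\frac{\pi}{3m\arcsin(1/m)},
\]
which increase to $\pi/3\approx1.047$.

For the parabolic density, rescaled to $g(x)=\frac34(1-x^2)_+$,
\[
    g_2(x)=\tfrac35-\tfrac34x^2+\tfrac38|x|^3-\tfrac3{160}|x|^5,\qquad |x|\le2.
\]
With $m=3$ one finds $g_3(0)=1269/2560$ and $\zeta\approx0.0547$, so $e_{3,1/2}(g)\approx1.04$.
By Theorem~\ref{th:general}(iii), the efficiency tends to $125/108\approx1.157$ as $m\to\infty$.

\subsection{Degree one and extreme quantiles}

For $m=1$ and $p=1/2$ the statistic is the sample median. If $g$ is continuous and symmetric about 0,
then (\ref{eq:eff}) equals $g(0)^2/(3\|g\|^4)$. Consider the unimodal densities proportional to
$\min(K,|x|^{-1/4})(1-|x|)_+$. As $K\to\infty$, the norm $\|g\|$ stays bounded while $g(0)\to\infty$.
So no efficiency bound exists for $m=1$.

Finally, let $m\ge2$, let $g$ be uniform on $[0,1]$ and let $p\le1/m!$. Then $\theta=(m!\,p)^{1/m}\le1$ and
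\[
    g_m(\theta)=\frac{\theta^{m-1}}{(m-1)!},\qquad
    \zeta=\frac{\theta^{2m-1}}{(2m-1)\,((m-1)!)^2}-p^2.
\]
Hence $e_{m,p}(g)\ge(2m-1)/(12\theta)$, which tends to infinity as $p\to0$.
So the bound in Theorem~\ref{th:general}(i) cannot be made independent of $p$.

\end{document}
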